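# Lasting Diversity under Dual Influence: A Sharp Threshold for Opposing Content in Large, Slowly Adapting Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the user-creator feature dynamics of Lin et al., exploration polarizes the population. The known remedy, truncation, preserves clusters in which each user sees a single kind of content. We show that high relevance, varied feeds and diverse creators can coexist forever.

Suppose that the dimension is $d\ge4$, updates are slow, and the population covers the sphere densely, with enough users per creator. Impacts are sign functions, and for $d\ge10$ the user impact may also be the inner product. Then a periodic schedule, computed once and never updated, keeps every user and creator near its initial position for all time, up to a common rotation. The schedule spends a small share of its recommendations on content that users dislike.

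For sign impacts we determine how much of this content is needed. Let $s$ be the relevance of a random recommendation, with $|s|>1/(d-2)$ and $\Pr[s<0]\le2/5$. In the limit of slow updates and large audiences, some score-maximizing recommender with independent sampling can stably sustain the distribution of $s$ if and only if
$$\mathbb E\big[\operatorname{sgn}(s)(1-s)(d-2-s)\big]\le0 .$$

## 1 Introduction

A content platform wants its recommendations to be relevant, each user's feed to be varied, and its creators to remain different from one another. These goals interact over time, because recommendations change both what users like and what creators make.

Lin, Jin, Estornell, Zhang, Chen and Liu [1] modeled this *dual influence* with unit vectors that attract or repel each other. Under conditions on the update rules, they proved that the population collapses onto two opposite points whenever all recommendation probabilities are bounded away from zero. They also showed that top-$k$ truncation has absorbing states with many clusters. In those states, however, a user's whole feed comes from one cluster. In their simulations, every truncation that substantially reduces polarization also drives recommendation diversity to nearly zero. They single out this tradeoff for further study and call for designs with better long-term diversity.

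The tradeoff looks hard to avoid. A varied feed connects a user to creators who differ from one another, and every such connection pulls its two ends toward a common axis. Can any simple recommender keep making these connections without using up the differences?

**Our contributions.** Our first contribution is a positive answer (Section 3). It applies when updates are slow, the impact functions are as in the abstract, and the population covers the sphere densely with enough users per creator. We construct a periodic schedule that preserves all pairwise distances up to a small error, forever. The schedule never observes the state after time $0$. The population may be far from uniform, and the permitted update rate does not depend on its size. For uniform populations, independent sampling from a fixed distribution works for exponentially long and repairs small disturbances.

The idea is to tie each user to a fixed set of creators that surround it, so that their pulls cancel. The population then behaves like an elastic net stretched over the sphere. If all recommendations are liked, the net can slip off to one side. A disliked recommendation ties a user to the far side of the sphere, and enough such ties prevent the slipping.

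Our second contribution is a matching impossibility theorem for sign impacts, independent sampling and large audiences (Section 4). It holds for every population and for frozen as well as continually retrained score-maximizing recommenders. The two results together give the criterion in the abstract. For example, if $d=10$ and liked recommendations have mean relevance $0.9$, the threshold share of disliked recommendations is about $3.8\%$ (Section 5).

### 1.1 Related Work

**Diversity under feedback.** Dean and Morgenstern [2] proposed stationary preferences as a design goal. They achieve it by sampling from a fixed distribution, for one user, a fixed catalog and decreasing step sizes. We adopt their goal, but our catalog moves, so nothing fixed is available to hold a user in place. Eilat and Rosenfeld [3] encourage diversity among strategic creators when users are fixed. Schüepp et al. [4] study recommenders that use a social network to reduce clustering, in a different user-creator model. De Pasquale, Dean and Frasca [5] survey the control viewpoint.

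**Geometric opinion dynamics.** Biased assimilation on the sphere was introduced by Hązła et al. [6]. Polarization has been proved under common random influences [6, 7] and under pairwise exchanges [8, 9]. We use the repulsive part of the same rule to keep a population spread out.

**Consensus on manifolds.** Two of our ideas have geometric precedents. The first is to destabilize a configuration on a sphere by pushing all points in one direction. This appears for harmonic maps [10, 11] and for consensus on undirected graphs [12], and Lemma A.2 is a form of that computation. The second is that identifying antipodal points can restore stability. The identity map of real projective space minimizes energy in its homotopy class [13], and multiply connected manifolds carry stable rings of agents [14]. What we add is the exact amount of repulsion required, together with stability for all time in the finite two-sided dynamics, which need not be a gradient system.

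## 2 Model: User-Creator Feature Dynamics

We use the model of [1]. There are $m$ users $u_j^t$ and $n$ creators $v_i^t$ on the unit sphere $\mathbb S^{d-1}$, where $d\ge4$. The *relevance* of creator $i$ to user $j$ is $s_{ij}=\langle u_j,v_i\rangle$. The user *likes* the creator if $s_{ij}>0$ and *dislikes* it if $s_{ij}<0$. Write $\mathcal P(y)=y/|y|$. A round has three parts.

**1) Recommendation.** Each user $j$ is shown one creator $i_j^t$. Under *independent sampling*, users draw creators independently, with probabilities $p_{ij}$ that may depend on the state. A *schedule* fixes all the $i_j^t$ in advance.

**2) User update.** With $i=i_j^t$,
$$u_j^{t+1}=\mathcal P\big(u_j^t+\eta_u f(s_{ij}^t)\,v_i^t\big).$$

**3) Creator update.** With audience $J_i^t=\{j:i_j^t=i\}$,
$$v_i^{t+1}=\mathcal P\Big(v_i^t+\frac{\eta_c}{|J_i^t|}\sum_{j\in J_i^t}g(s_{ij}^t)\,u_j^t\Big).$$
A creator with no audience does not move.

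**Impact functions.** As in [1], $g=\operatorname{sgn}$. We take $f(s)=a\operatorname{sgn}(s)+bs$, with $a,b\ge0$ and $0<a+b\le1$. This is the example family of [1], together with the inner product used in its experiments. We call the case $b=0$ *sign impacts*.

**Notation.** An *agent* is a user or a creator. A state $z=(z_k)$ lists the features of all agents. Put
$$\|z-z'\|=\max_k|z_k-z'_k|,\qquad \operatorname{dist}(z,x)=\min_{Q\in SO(d)}\|z-Qx\|.$$
Let $\sigma$ be the uniform probability measure on the sphere, and let $\Pi_x=I-xx^\top$. For rates at most $1/2$, both updates have the form
$$z_k^{t+1}=z_k^t+\eta_k\sum_l c_{kl}^t\,H_k(z_k^t,z_l^t)+O(\eta_k^2),\qquad H_k(u,v)=h_k(\langle u,v\rangle)\,(v-\langle u,v\rangle u).\tag{1}$$
For a user, $(\eta_k,h_k)=(\eta_u,f)$ and $c^t_{ji}=\mathbf 1\{i=i_j^t\}$. For a creator, $(\eta_k,h_k)=(\eta_c,g)$ and $c^t_{ij}=\mathbf 1\{j\in J_i^t\}/|J_i^t|$, read as $0$ if the audience is empty.

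**Profiles.** The *profile* of a recommender at a state is the law of $s_{ij}$ when $j$ is uniform and $i$ is drawn with probability $p_{ij}$. For a law $\pi$ on $[-1,1]$, define the *disliked share* $q(\pi)=\pi([-1,0))$ and
$$\Psi(\pi)=\mathbb E_\pi\big[\operatorname{sgn}(s)(1-s)(d-2-s)\big],$$
$$\Psi_f(\pi)=\mathbb E_\pi\big[(1-s)\big((d-2-s)f(s)+b(1-s^2)\big)\big].$$
For sign impacts, $\Psi_f=a\Psi$. Distances between probability measures are Wasserstein-1 distances.

## 3 Lasting Diversity

A *kernel* is a Lipschitz function $w:[-1,1]\to[0,\infty)$ with $\int w(\langle x,y\rangle)\,d\sigma(y)=1$. It describes the feed $w(\langle x,y\rangle)\,d\sigma(y)$ that we would like to give a user at $x$. Let $\pi_w$ be the law of $\langle x,y\rangle$ in this feed.

**Definition 3.1 (stabilizing kernel).** A kernel $w$ is *stabilizing* if:

1. either $b=0$ and $|s|>1/(d-2)$ on the closed support of $w$, or $d\ge10$ and $|s|\ge3/4$ on that support;
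2. $q(\pi_w)\le2/5$;
3. $\Psi(\pi_w)<0$ and $\Psi_f(\pi_w)<0$.

Section 5 gives stabilizing kernels with mean relevance arbitrarily close to $1$.

In this section $w$ is stabilizing, $\eta_u=\eta$, and $\eta_c=\alpha\eta$ for an arbitrary fixed $\alpha>0$. Constants may depend on $d,w,f,\alpha$. They never depend on $n,m,\eta$ or $t$.

**Theorem 3.2 (diversity forever).** *For every $\varepsilon>0$ there are constants $B,K,\eta_0>0$ and a finite partition of the sphere into cells of equal measure with the following property. Let $x$ be any initial state such that, for some $N$, every cell contains between $1$ and $N$ creators and at least $BN$ users. Then there is a schedule of period $K$ such that, for all $\eta\le\eta_0$ and all $t\ge0$:*

1. *$\operatorname{dist}(z^t,x)\le\varepsilon$;*
2. *every creator has an audience in round $t$;*
3. *for every user $j$, the empirical distribution of the creator features shown in rounds $t,\dots,t+K-1$ is within $\varepsilon$ of $w(\langle u_j^t,y\rangle)\,d\sigma(y)$.*

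For example, suppose that users and creators are sampled from any two densities bounded away from zero. The hypothesis then holds with high probability once $n$ and $m/n$ are large.

The next theorem uses independent sampling and allows $m=n$. Given a reference state $x$, the *frozen recommender* uses the probabilities
$$p_{ij}=\frac{w(\langle x_j,x_i\rangle)}{\sum_{i'}w(\langle x_j,x_{i'}\rangle)}\tag{2}$$
in every round, whatever the current state.

**Theorem 3.3 (recovery).** *There is $r_0>0$ such that for every $\varepsilon>0$ there are $c,C,\eta_0,n_0>0$ with the following property. Let $m\ge n\ge n_0$, and draw the features in $x$ independently from $\sigma$. With probability at least $1-e^{-cn}$ over $x$:*

1. *the recommender (2) is well defined, and its profile at $x$ is within $\varepsilon$ of $\pi_w$;*
2. *for every $\eta\le\eta_0$ and every $z^0$ with $\operatorname{dist}(z^0,x)\le r_0$,*
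$$\Pr\big[\operatorname{dist}(z^t,x)\le\varepsilon\ \text{ for all } C/\eta\le t\le e^{c/\eta}\big]\ge1-(n+m)e^{-c/\eta}.$$

Neither result contradicts [1], since our recommenders give some pairs probability zero.

Both theorems follow from one deterministic lemma. Partition the sphere into $M$ cells of measure $1/M$ and diameter at most $\delta$. Assign each agent $k$ permanently to the cell containing $x_k$, and suppose that every cell has a user and a creator. Give agent $k$ the mass $\mu_k=1/(MN_k)$, where $N_k$ counts the agents of its type in its cell. Define the *reference drift*
$$F_k(z)=\alpha_k\sum_l\mu_l\,w(\langle x_k,x_l\rangle)\,H_k(z_k,z_l),$$
where $l$ ranges over agents of the other type. Here $\alpha_k=1$ for users and $\alpha_k=\vartheta\alpha$ for creators. The parameter $\vartheta\in[1/2,1]$ will be the frequency with which a creator has an audience. Note that $F(Qz)=QF(z)$ for every rotation $Q$.

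**Lemma 3.4 (trapping).** *There are constants $C_0\ge1$ and $T_0,\varepsilon_0>0$, independent of the partition, of $x$ and of $\vartheta$, with the following property. Let $\varepsilon\le\varepsilon_0$, let $\delta,\eta\le\varepsilon^2$, and put $L=\lceil T_0/\eta\rceil$. Let $z^0,\dots,z^L$ be states with $\|z^0-x\|\le\varepsilon$. Suppose that*
$$\Big\|z^t-z^0-\eta\sum_{t'<t}F(z^{t'})\Big\|\le\varepsilon^2\tag{3}$$
*for each $t\le L$ such that $z^0,\dots,z^{t-1}$ all lie within $C_0\varepsilon$ of $x$. Then $\|z^t-x\|\le C_0\varepsilon$ for all $t\le L$, and $\operatorname{dist}(z^L,x)\le\varepsilon/2$.*

The proof is in Appendix B. It views the displacements of users and creators as two vector fields on the sphere and linearizes their evolution. Rotations are neutral. Condition 3 of Definition 3.1 damps the fields that move everyone toward one point. Condition 1 damps all the remaining fields, including those that move everyone toward two opposite points. A smoothing argument then turns decay in mean square into a bound for every agent.

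*Proof of Theorem 3.2.* Choose $\varepsilon_1\le\varepsilon_0$ small in terms of $\varepsilon$. Let $\delta$ be a small constant multiple of $\varepsilon_1^2$, and take a partition as above. Constants in $O(\cdot)$ depend only on $d,w,f,\alpha$.

*The schedule.* For cells $\Gamma,\Gamma'$, let
$$W(\Gamma,\Gamma')=M\int_\Gamma\int_{\Gamma'}w(\langle y,y'\rangle)\,d\sigma(y')\,d\sigma(y).$$
This matrix is symmetric and doubly stochastic. Its entry equals $(w(\langle y,y'\rangle)+O(\delta))/M$ for any $y\in\Gamma$ and $y'\in\Gamma'$.

By Birkhoff's theorem, $W$ is a convex combination of permutation matrices. Rounding the coefficients gives a list of $K_0$ permutations of the cells whose average is entrywise within $\delta/M$ of $W$. These permutations use only pairs with $W>0$. Put $B=\lceil1/\delta\rceil$, $K=K_0B$ and $\eta_0=\delta/K$.

In each cell, designate one creator as *featured*, and split the users into $B$ numbered blocks of size at least $N$. A period has one round for each pair consisting of a permutation $\phi$ in the list and a block number. In that round, for each cell $\Gamma$:

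- each non-featured creator of $\phi(\Gamma)$ is shown to its own user from that block of $\Gamma$;
- all other users of $\Gamma$ are shown the featured creator of $\phi(\Gamma)$.

This gives item 2.

*Stability.* Suppose that the state has so far satisfied $\operatorname{dist}(z,x)\le C_0\varepsilon_1$. Then all recommended pairs have relevance bounded away from zero, and there $H_k$ is Lipschitz. By Lemma C.1, agents of the same type and cell are within $O(\delta)$ of each other. During $K$ consecutive rounds, every agent moves by $O(K\eta)=O(\delta)$. Over those rounds, an agent of $\Gamma$ meets cell $\Gamma'$ with frequency $W(\Gamma,\Gamma')+O(\delta/M)$.

By (1), its displacement over those rounds is therefore
$$\eta\sum_{t'}F_k(z^{t'})+O(K\eta\delta),$$
with $\vartheta=1$. Over at most $L$ rounds the errors add up to $O(\delta)$, including an incomplete last period. This is at most $\varepsilon_1^2$, which verifies (3).

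Apply Lemma 3.4 to successive epochs of $L$ rounds, rotating the current state at the start of each. Every epoch starts within $\varepsilon_1$ of a rotation of $x$, so $\operatorname{dist}(z^t,x)\le C_0\varepsilon_1$ for all $t$. This gives item 1. Together with the cell frequencies, it bounds the distance in item 3 by $O(\varepsilon_1)$. ∎

Theorem 3.3 is proved in Appendix C.2.

## 4 The Threshold Is Sharp

In this section impacts are sign impacts and sampling is independent. The population is arbitrary. Let $\eta=\max(\eta_u,\eta_c)\le1/2$, and let $p_{\max}$ bound all recommendation probabilities. Write $\Psi(z)$ for $\Psi$ of the profile at state $z$.

**Definition 4.1 (score-maximizing).** A recommender $p(z)$ is *score-maximizing on a set $\mathcal U$* of states if some real function $\Phi$ satisfies
$$\Phi(z')\ge\Phi(z)+\frac1m\sum_{i,j}p_{ij}(z)\operatorname{sgn}(s_{ij})\,(s'_{ij}-s_{ij})\tag{4}$$
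for all $z\in\mathcal U$ and all states $z'$. We omit $\mathcal U$ when it contains every state.

Two families explain the name. Fix any feasible set of probability matrices and any regularizer $\Omega$ on it.

- Suppose that $p(z)$ maximizes $\frac1m\sum p_{ij}|s_{ij}|+\Omega(p)$. Then (4) holds everywhere. A feasible set with one element gives any frozen recommender.
- Suppose that $p(z)$ maximizes $\frac1m\sum p_{ij}s_{ij}+\Omega(p)$. Then (4) holds wherever all recommendations are liked. Top-$k$ softmax is of this form, with an entropy regularizer and supports of size at most $k$.

In both cases $\Phi$ is the optimal value, and (4) follows by evaluating $p(z)$ at $z'$.

**Theorem 4.2 (no recovery).** *There is an absolute constant $c>0$ with the following property. Let the recommender be score-maximizing on $\mathcal U$, and let $X\subseteq\mathcal U$ be a nonempty set on which $\Psi\ge\psi>0$. Let $0<r\le c\psi/d$, put $\Delta=r^2\psi/d$, and suppose that*
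$$T\Big(\eta^2+\eta\,\frac{np_{\max}^2}{m}\Big)\le c\Delta .$$
*Then there is an initial state within $r$ of $X$ for which the following holds with probability at least $1-\exp(-c\Delta^2/(\eta^2T))$. The dynamics does not visit $X$ until it has left $\mathcal U$ or run for more than $T$ rounds.*

For large audiences, $T$ can be of order $\eta^{-2}$. By comparison, recovery in Theorem 3.3 takes $O(1/\eta)$ rounds.

*Proof.* We find a small displacement that raises $\Phi$ above all its values on $X$, and then show that the dynamics cannot lower it again.

By (4), $\Phi^*=\sup_X\Phi$ is finite. Choose $z\in X$ with $\Phi(z)\ge\Phi^*-\Delta/30$. For $\theta\sim\sigma$, let $z^\theta_k=\mathcal P(z_k+r\theta/2)$, so that $\|z^\theta-z\|\le r$. By (4) and Lemma A.2,
$$\mathbb E\,\Phi(z^\theta)\ge\Phi(z)+\frac{r^2\Psi(z)}{4d}-O(r^3)\ge\Phi(z)+\frac\Delta5 .$$
Hence some $z^0=z^\theta$ has $\Phi(z^0)\ge\Phi^*+\Delta/6$.

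Run the dynamics from $z^0$. Let $D_t$ be the last term of (4) for the pair $(z^t,z^{t+1})$. Then $|D_t|\le4\eta$. At time $t$, put
$$G_j=\sum_ip_{ij}\operatorname{sgn}(s_{ij})\Pi_{u_j}v_i,\qquad G_i=\sum_jp_{ij}\operatorname{sgn}(s_{ij})\Pi_{v_i}u_j .$$
By (1), the expected step of user $j$ is $a\eta_uG_j+O(\eta^2)$. By Lemma A.1, the expected step of creator $i$ is $\eta_c\omega_i(G_i+R_i)+O(\eta^2)$, where $0<\omega_i\le1$ and $|R_i|\le p_{\max}$. Therefore
$$\mathbb E[D_t\mid z^t]=\frac{a\eta_u}m\sum_j|G_j|^2+\frac{\eta_c}m\sum_i\omega_i\langle G_i+R_i,G_i\rangle+O(\eta^2)\ge-\eta\,\frac{np_{\max}^2}{4m}-O(\eta^2).$$

Up to time $T$, every partial sum of these conditional means is at least $-\Delta/20$. By the maximal Azuma inequality, the martingale part stays above $-\Delta/10$ with the stated probability. On that event, (4) gives $\Phi(z^t)\ge\Phi^*+\Delta/60$ for each $t\le T$ such that $z^0,\dots,z^{t-1}\in\mathcal U$. So $z^t\notin X$. ∎

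We now combine the two directions.

**Definition 4.3 (stably sustainable).** A law $\pi$ on $[-1,1]$ is *stably sustainable* if for every neighborhood $V$ of $\pi$ there is $r>0$ such that the following exist for arbitrarily small $\eta$: a system with a score-maximizing recommender and $np_{\max}^2\le\eta m$, and a nonempty set $X$ of states, such that

1. the profile at every state of $X$ lies in $V$;
2. from every state within $r$ of $X$, with probability at least $1/2$, the dynamics lies in $X$ at all times between $\eta^{-3/2}$ and $\exp(\eta^{-1/2})$.

The designer chooses the population as well as the recommender. The condition $np_{\max}^2\le\eta m$ is what we mean by large audiences. It holds for every recommender when $m\ge n/\eta$.

**Theorem 4.4 (the criterion).** *Let $d\ge4$, with sign impacts and independent sampling. Suppose that $|s|>1/(d-2)$ almost surely under $\pi$, and that $q(\pi)\le2/5$. Then $\pi$ is stably sustainable if and only if $\Psi(\pi)\le0$. The "only if" direction holds for every $\pi$ without an atom at $0$.*

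*Proof.* Suppose that $\Psi(\pi)>0$ and that $\pi$ has no atom at $0$. Then $\Psi\ge\psi>0$ on some neighborhood $V$ of $\pi$. Given $r$, shrink it so that $r\le c\psi/d$. For small $\eta$, Theorem 4.2 with $T=\lceil\eta^{-3/2}\rceil$ contradicts condition 2.

Now suppose that $\Psi(\pi)\le0$, and fix an open neighborhood $V$. Mix in a little of the law with masses $3/5$ at $1$ and $2/5$ at $-1$. This makes $\Psi$ negative and keeps $q\le2/5$. Smoothing the positive and negative parts separately then gives a stabilizing kernel $w$ with $\pi_w\in V$.

Apply Theorem 3.3 with $\alpha=1$ and $m=n=\lceil1/\eta\rceil$. Its proof gives $p_{\max}=O(1/n)$, so audiences are large. Take $r=r_0/2$ and $X=\{z:\operatorname{dist}(z,x)\le\varepsilon\}$, where $\varepsilon\le r_0/2$. Profiles on $X$ are within $3\varepsilon$ of $\pi_w$, which gives condition 1 for small $\varepsilon$. Condition 2 then holds for all small $\eta$. ∎

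## 5 Discussions on Real-World Designs

**(1) The share of opposing content.** Suppose that liked recommendations have mean relevance $\rho\in(1/(d-2),1)$, and that all others, a share $q$, are disliked. The function $(1-s)(d-2-s)$ is convex and at most $2(d-1)$ on $[-1,1]$. Hence
$$\Psi\ge(1-q)(1-\rho)(d-2-\rho)-2(d-1)q .$$
Equality holds for the profile with mass $1-q$ at $\rho$ and mass $q$ at $-1$. By Theorem 4.4, the smallest stably sustainable disliked share under sign impacts is exactly
$$q^*(\rho)=\frac{(1-\rho)(d-2-\rho)}{(1-\rho)(d-2-\rho)+2(d-1)}<\frac{1-\rho}2 .$$
It is attained by making the disliked content as opposed to the user as possible.

For these two-point profiles and $d\ge5$, we also have $\Psi_f\le f(1)\Psi$, because $1+\rho\le d-2-\rho$. So when $d\ge10$ and $\rho\ge3/4$, smoothing such a profile with $q^*<q\le2/5$ gives a stabilizing kernel for every $f$ in our family.

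**(2) Recommendation diversity versus creator diversity.** The measures of [1] are:

- RR, the mean relevance;
- RD, the mean variance of a feed;
- CD, the mean distance between creators;
- TP, the mean absolute inner product between creators.

Every recommender has $\mathrm{RD}\le1-\mathrm{RR}^2$, even with static features. Indeed, a feed with mean $\bar v$ has variance $1-|\bar v|^2$ and relevance at most $|\bar v|$ in absolute value.

Measure feeds over one period. The schedule of Theorem 3.2 then attains this static bound up to $O(\varepsilon)$ forever, while CD and TP stay within $2\varepsilon$ of their initial values. Its feeds spread equally in all directions orthogonal to the user, whereas a feed in a polarized system lies on one axis.

For $d=10$, $\rho=0.9$, $q=0.05$ and uniform creators, we obtain
$$\mathrm{RR}\approx0.80,\qquad\mathrm{RD}\approx0.35,\qquad\mathrm{TP}\approx0.26 .$$
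In the same dimension, Table 1 of [1] reports $(0.76,\,0.42,\,1.00)$ for softmax with $\beta=1$ and $(1.00,\,0.00,\,0.27)$ for top-1. Our guarantee is for larger populations and slower updates than those simulations use.

**(3) Top-$k$ truncation.** If all recommendations at a state are liked, then
$$\mathrm{RD}\le2\,\mathbb E[1-s]\le\frac{2\Psi}{d-3}.$$
Under sign impacts, Theorem 4.2 therefore applies to top-$k$ softmax on every set of such states where RD is bounded away from zero. This is consistent with the vanishing recommendation diversity observed in [1].

## 6 Conclusion

In dense, slowly adapting populations, dual influence does not force a choice between polarization and filter bubbles. A fixed schedule with a small share of opposing content avoids both. For sign impacts and the recommenders and profiles of Theorem 4.4, one expectation determines the share required.

Our constants are not explicit, and covering the sphere requires a population exponential in $d$. The converse does not cover $b>0$, correlated sampling, or feedback policies that deliberately lower their own score. It would be useful to extend the positive results to populations concentrated near low-dimensional sets.

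## A Useful Lemmas

The first lemma shows that a creator weighs users almost in proportion to $p_{ij}$, even though its audience has random size.

**Lemma A.1.** *Under independent sampling, let $\bar c_{ij}=\mathbb E[\mathbf 1\{j\in J_i\}/|J_i|]$ and $\omega_i=\mathbb E[1/(1+|J_i|)]$. Then*
$$\sum_j|\bar c_{ij}-\omega_ip_{ij}|\le\omega_ip_{\max}.$$

*Proof.* Put $Y=|J_i|$ and $Y_j=|J_i\setminus\{j\}|$. By independence,
$$\bar c_{ij}=p_{ij}\,\mathbb E\frac1{1+Y_j},\qquad\omega_i=\mathbb E\frac1{1+Y_j}-p_{ij}\,\mathbb E\frac1{(1+Y_j)(2+Y_j)}.$$
It follows that
$$0\le\bar c_{ij}-\omega_ip_{ij}=p_{ij}\,\mathbb E\frac{\mathbf 1\{j\in J_i\}}{Y(Y+1)}.$$
Bound the leading factor by $p_{\max}$ and sum over $j$. ∎

**Lemma A.2.** *Let $u,v$ be unit vectors with $s=\langle u,v\rangle$. For $\theta\sim\sigma$ and $0\le\gamma\le1/2$,*
$$\mathbb E\big\langle\mathcal P(u+\gamma\theta),\mathcal P(v+\gamma\theta)\big\rangle=s+\frac{\gamma^2}d(1-s)(d-2-s)+O(\gamma^3),$$
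*with an absolute constant.*

*Proof.* Taylor expansion gives
$$\mathcal P(u+\gamma\theta)=u+\gamma\Pi_u\theta-\gamma^2\Big(\tfrac12|\Pi_u\theta|^2u+\langle u,\theta\rangle\Pi_u\theta\Big)+O(\gamma^3).$$
Both $\Pi_u\theta$ and $\langle u,\theta\rangle\Pi_u\theta$ have mean zero. Also $\mathbb E|\Pi_u\theta|^2=(d-1)/d$ and $\mathbb E\langle\Pi_u\theta,\Pi_v\theta\rangle=(d-2+s^2)/d$. So the coefficient of $\gamma^2$ is $(d-2+s^2-(d-1)s)/d$, as claimed. ∎

## B Proof of Lemma 3.4

In B.1 and B.2, the letters $x,y$ denote points of the sphere. A *field* is a measurable map $\xi$ with $\xi(x)\perp x$. Let $\mathcal R$ be the space of *rotation fields* $x\mapsto Ax$, where $A$ is skew-symmetric.

### B.1 The spectrum

Let $h(s)=a\operatorname{sgn}(s)+bs$ stand for either $f$ or $g$. For $g$, take $a=1$ and $b=0$. Let $H$ be the corresponding function in (1).

Fix $x$ and draw $y$ from $w(\langle x,y\rangle)\,d\sigma(y)$. Put $s=\langle x,y\rangle$ and $\kappa=(1-s^2)/(d-1)$. Given $s$, the vector $\Pi_xy$ has mean zero and covariance $\kappa\Pi_x$.

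For $\xi\perp x$ and $\zeta\perp y$, the derivative of $H$ is
$$DH(x,y)[\xi,\zeta]=h(s)\big(\Pi_x\zeta-s\xi-\langle\xi,y\rangle x\big)+b\big(\langle\xi,y\rangle+\langle x,\zeta\rangle\big)\Pi_xy .$$
Hence, for any field $\zeta$,
$$\mathbb E\,H(x,y)=0,\qquad\mathbb E\,DH(x,y)[\xi,\zeta(y)]=-\lambda_h\xi+\mathcal K_h\zeta(x),\tag{5}$$
where
$$\lambda_h=\mathbb E[sh(s)-b\kappa],\qquad\mathcal K_h\zeta(x)=\mathbb E\big[h(s)\Pi_x\zeta(y)+b\langle x,\zeta(y)\rangle\Pi_xy\big].$$

If $x$ is also drawn from $\sigma$, the pair $(x,y)$ is exchangeable, and
$$\langle\xi,\mathcal K_h\zeta\rangle_{L^2}=\mathbb E\big[h(s)\langle\xi(x),\zeta(y)\rangle\big]+b\,\mathbb E\big[\langle\xi(x),y\rangle\langle\zeta(y),x\rangle\big].\tag{6}$$
So $\mathcal K_h$ is self-adjoint on square-integrable fields. Since $w$ is bounded, we also have $\|\mathcal K_h\zeta\|_\infty\le C\|\zeta\|_2$.

**Lemma B.1.** *We have $\lambda_h>0$. The operator $\mathcal K_h$ equals $\lambda_hI$ on $\mathcal R$, and its norm on $\mathcal R^\perp$ is strictly less than $\lambda_h$.*

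*Proof.* *Step 1: affine fields.* Consider the fields $\zeta(y)=\Pi_y(e+Ay)$. Fix $x$, and let $R=2xx^\top-I$. If $Re=e$ and $RAR=A$, then $\zeta(x)$ and $\mathcal K_h\zeta(x)$ are fixed by $R$ and orthogonal to $x$. Both are therefore zero.

After removing such a part, a constant vector, a skew matrix or a symmetric matrix reduces to the corresponding row below. In each row $e\perp x$, $\zeta(x)=e$ and $y_e=\langle e,y\rangle$.

| Type | $\zeta(y)$ | $\Pi_x\zeta(y)$ | $\langle x,\zeta(y)\rangle$ |
|---|---|---|---|
| constant | $\Pi_ye$ | $e-y_e\Pi_xy$ | $-sy_e$ |
| skew | $(ex^\top-xe^\top)y$ | $se$ | $-y_e$ |
| symmetric | $\Pi_y(ex^\top+xe^\top)y$ | $se-2sy_e\Pi_xy$ | $(1-2s^2)y_e$ |

Since $\mathbb E[y_e\Pi_xy\mid s]=\kappa e$, each type consists of eigenvectors. The respective eigenvalues are
$$\nu=\mathbb E[(1-\kappa)h-bs\kappa],\qquad\lambda_h,\qquad\chi=\mathbb E[s(1-2\kappa)h+b\kappa(1-2s^2)].$$

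For the constant type,
$$(d-1)(\nu-\lambda_h)=\mathbb E\big[(1-s)\big((d-2-s)h+b(1-s^2)\big)\big].$$
This is $\Psi_f(\pi_w)$ or $\Psi(\pi_w)$, so it is negative. Moreover,
$$(d-1)\nu=a\,\mathbb E[\operatorname{sgn}(s)(d-2+s^2)]+b\,\mathbb E[s(d-3+2s^2)].$$
As $q\le2/5$, the first expectation is at least $\frac35(d-2)-\frac25(d-1)\ge0$. If $b>0$, then $d\ge10$ and $|s|\ge3/4$, so the second is at least $\frac9{20}(d-2)-\frac25(d-1)\ge0$. Thus $0\le\nu<\lambda_h$.

For the symmetric type,
$$\lambda_h-\chi=2\,\mathbb E\big[\kappa\big(a|s|+b(2s^2-1)\big)\big],\qquad\lambda_h+\chi=2\,\mathbb E\big[a|s|(1-\kappa)+bs^2(1-2\kappa)\big].$$
Both are positive, because $0<\kappa\le1/3$ almost surely and $s^2\ge9/16$ when $b>0$. So $|\chi|<\lambda_h$.

*Step 2: all other fields.* Let $\xi$ be orthogonal to the affine fields. Because $\xi$ is tangent, it is orthogonal to every map $x\mapsto e+Ax$. Its coordinates therefore contain only spherical harmonics of degree $\ell\ge2$.

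By the Funk–Hecke formula [15], the scalar kernel $w(s)h(s)$ acts on harmonics of degree $\ell$ as multiplication by $\mathbb E[h(s)P_\ell(s)]$. Laplace's formula [15] gives
$$P_\ell(s)=\mathbb E_Z\big(s+\mathrm i\sqrt{1-s^2}\,Z\big)^\ell,$$
where $Z$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most $1$, and $\mathbb EZ^2=1/(d-1)$. Thus $|P_\ell(s)|\le s^2+\kappa$ for $\ell\ge2$.

This bounds the first term of (6) with $\zeta=\xi$. By Cauchy–Schwarz, the second term has absolute value at most $b\,\mathbb E\langle\xi(x),y\rangle^2=b\,\mathbb E[\kappa]\,\|\xi\|_2^2$. Hence
$$|\langle\xi,\mathcal K_h\xi\rangle|\le\lambda'\|\xi\|_2^2,\qquad\lambda'=\mathbb E[(s^2+\kappa)|h|+b\kappa].$$

Finally,
$$(d-1)(\lambda_h-\lambda')=\mathbb E\Big[(1-|s|)\Big(\big((d-2)|s|-1\big)|h|-2b(1+|s|)\Big)\Big].$$
If $b=0$, this is positive because $|s|>1/(d-2)$. If $b>0$, the inner factor is at least $b(8s^2-3|s|-2)$, which is positive for $|s|\ge3/4$.

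The affine fields form an invariant subspace, so their orthogonal complement is invariant too. The two steps together prove the lemma. ∎

### B.2 The linear dynamics

For a pair $E=(\xi,\zeta)$ of bounded fields, define
$$\mathcal LE=\big(\mathcal K_f\zeta-\lambda_f\xi,\ \ \vartheta\alpha(\mathcal K_g\xi-\lambda_g\zeta)\big).$$
This operator is bounded in the supremum norm.

**Lemma B.2.** *There are $C_1,c_1>0$, independent of $\vartheta$, with the following property. For every $E$ there is a skew matrix $A$ with $\|A\|\le C_1\|E\|_\infty$ such that*
$$\big\|e^{\tau\mathcal L}E-(Ax,Ax)\big\|_\infty\le C_1e^{-c_1\tau}\|E\|_\infty\qquad(\tau\ge0).$$

*Proof.* The orthogonal projection onto $\mathcal R$ commutes with $\mathcal K_f$ and $\mathcal K_g$, and it is bounded in the supremum norm. We may therefore treat $\mathcal R$ and $\mathcal R^\perp$ separately. Put $\lambda_1=\lambda_f$ and $\lambda_2=\vartheta\alpha\lambda_g$.

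On $\mathcal R$, the equations are $\dot\xi=\lambda_1(\zeta-\xi)$ and $\dot\zeta=\lambda_2(\xi-\zeta)$. Both fields converge exponentially to the same weighted average of their initial values. This average defines $A$.

On $\mathcal R^\perp$, Lemma B.1 gives $\|\mathcal K_h\|\le(1-c_0)\lambda_h$ for both choices of $h$ and some $c_0>0$. Hence
$$\frac d{d\tau}\Big(\frac{\|\xi\|_2^2}{\lambda_1}+\frac{\|\zeta\|_2^2}{\lambda_2}\Big)\le-2\|\xi\|_2^2-2\|\zeta\|_2^2+4(1-c_0)\|\xi\|_2\|\zeta\|_2\le-2c_0\big(\|\xi\|_2^2+\|\zeta\|_2^2\big).$$
So both fields decay exponentially in $L^2$. Now write
$$\xi(\tau)=e^{-\lambda_1\tau}\xi(0)+\int_0^\tau e^{-\lambda_1(\tau-\tau')}\mathcal K_f\zeta(\tau')\,d\tau'.$$
Since $\|\mathcal K_f\zeta\|_\infty\le C\|\zeta\|_2$, the field $\xi$ also decays exponentially in the supremum norm. The same argument applies to $\zeta$. ∎

### B.3 The finite population

Put $C_0=2C_1+1$, and choose $T_0>0$ with $C_1e^{-c_1T_0}\le1/4$. The constants in $O(\cdot)$ below may depend on $C_0$ and $T_0$. We choose $\varepsilon_0$ last.

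Divide each cell among its users into pieces $S_j$ of measure $\mu_j$. Separately, divide it among its creators into pieces $S_i$ of measure $\mu_i$. Encode a state $z$ by the pair $E=(\xi,\zeta)$, where
$$\xi(y)=\Pi_y(z_j-x_j)\ \text{ for }y\in S_j,\qquad\zeta(y)=\Pi_y(z_i-x_i)\ \text{ for }y\in S_i .$$

Suppose that $\|z-x\|=O(\varepsilon)$. We have $\langle z_k-x_k,x_k\rangle=-|z_k-x_k|^2/2$, and $|y-x_k|\le\varepsilon^2$ on $S_k$. So, on $S_k$, the field of agent $k$ equals $z_k-x_k+O(\varepsilon^2)$.

For a user $j$ and $y\in S_j$, it follows that
$$F_j(z)=\int w(\langle y,y'\rangle)\,H_j\big(y+\xi(y),\,y'+\zeta(y')\big)\,d\sigma(y')+O(\varepsilon^2).$$
To see this, first replace the argument of $w$, using that $w$ is Lipschitz and $H_j$ is bounded. Then replace the arguments of $H_j$, which is smooth near the support of $w$.

By Taylor's theorem and (5),
$$F_j(z)=\mathcal K_f\zeta(y)-\lambda_f\xi(y)+O(\varepsilon^2).$$
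The same computation applies to creators. Thus $F(z)=\mathcal LE+O(\varepsilon^2)$ on every piece.

We now use induction on $t\le L$. Suppose that $z^0,\dots,z^{t-1}$ lie within $C_0\varepsilon$ of $x$. Their drifts are $O(\varepsilon)$, so (3) gives $\|z^t-x\|=O(\varepsilon)$. Passing to fields in (3) gives
$$E^t=E^0+\eta\sum_{t'<t}\mathcal LE^{t'}+O(\varepsilon^2),$$
and the same holds at earlier times. The sequence $e^{\eta t\mathcal L}E^0$ satisfies this relation with error $O(\eta\varepsilon)$. Since $\eta L\le T_0+1$, the discrete Gronwall inequality yields
$$\|E^t-e^{\eta t\mathcal L}E^0\|_\infty=O(\varepsilon^2).$$
By Lemma B.2, $\|z^t-x\|\le2C_1\varepsilon+O(\varepsilon^2)\le C_0\varepsilon$. This completes the induction.

At $t=L$, Lemma B.2 provides a skew matrix $A$ of norm $O(\varepsilon)$ such that
$$|z_k^L-x_k-Ax_k|\le\varepsilon/4+O(\varepsilon^2)\qquad\text{for all }k.$$
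The rotation $Q=e^A$ satisfies $Qx_k=x_k+Ax_k+O(\varepsilon^2)$. Hence $\|z^L-Qx\|\le\varepsilon/2$ when $\varepsilon_0$ is small. ∎

## C Missing Proofs from Section 3

### C.1 Cells stay tight

**Lemma C.1.** *Run the schedule in the proof of Theorem 3.2 from $z^0=x$, with $\varepsilon_1$ sufficiently small. Suppose that $\operatorname{dist}(z^{t'},x)\le C_0\varepsilon_1$ for all $t'\le t$. Then, at time $t$, any two agents of the same type and cell are within $O(\delta)$ of each other. The constant depends only on $d,w,f,\alpha$.*

*Proof.* Agents move by $O(\delta)$ during a period, so it suffices to consider the starts of periods. Fix one, and rotate the state so that $\|z-x\|\le C_0\varepsilon_1$.

Let $j,j'$ be users of a cell $\Gamma$. Let $y_1,\dots,y_K$ be the current features of the featured creators assigned to $\Gamma$ during the period. Define
$$G(u)=\frac1K\sum_{\ell=1}^KH_j(u,y_\ell).$$
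Each user sees the featured creator in all but at most a $\delta$ fraction of the rounds. By (1), the two users move by
$$K\eta\big(G(z_j)+O(\delta)\big)\qquad\text{and}\qquad K\eta\big(G(z_{j'})+O(\delta)\big).$$

The empirical distribution of the $y_\ell$ is within $O(\varepsilon_1)$ of $w(\langle x_j,y\rangle)\,d\sigma(y)$. Both measures are supported away from $x_j^\perp$, where the derivative of $H_j$ is Lipschitz. The difference $D=z_j-z_{j'}$ is orthogonal to $z_j+z_{j'}$, so its component along $x_j$ is $O(\varepsilon_1|D|)$. Thus (5), with $\zeta=0$, gives
$$G(z_j)-G(z_{j'})=-\lambda_fD+O(\varepsilon_1|D|).$$
After the period, the distance between the two users is therefore at most
$$(1-K\eta\lambda_f/2)\,|D|+O(K\eta\delta).$$
It starts at most $\delta$, so it remains $O(\delta)$.

Now take two creators of one cell. In each round their audiences come from the same cell, whose users are within $O(\delta)$ of each other. Replace both audiences by one representative user, which changes each step by $O(\eta\delta)$. The same argument then applies, with $\alpha\lambda_g$ in place of $\lambda_f$. ∎

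### C.2 Proof of Theorem 3.3

Take $r_0=\varepsilon_0$ and $\varepsilon_1=\min(\varepsilon_0,\varepsilon/C_0)$. Let $\delta$ be a small constant multiple of $\varepsilon_1^2$, and fix a partition into $M$ cells of equal measure and diameter at most $\delta$. Take $n_0\ge1/\delta$ large.

By Chernoff's bound, with probability at least $1-e^{-cn}$, every cell has $(1\pm\delta)n/M$ creators and $(1\pm\delta)m/M$ users. Fix such an $x$.

*The mean drift.* We have $\mu_i=(1+O(\delta))/n$ and $\mu_j=(1+O(\delta))/m$. Write $w_{ij}=w(\langle x_i,x_j\rangle)$ and $P_i=\sum_jp_{ij}$. Since $w$ is Lipschitz,
$$p_{ij}=(1+O(\delta))\,\mu_iw_{ij},\qquad P_i=(1+O(\delta))\frac mn,\qquad p_{\max}=O(1/n).$$
The first estimate implies item 1 of the theorem.

Put $\vartheta=1-e^{-m/n}\in[1/2,1]$. In the notation of Lemma A.1,
$$\sum_j\bar c_{ij}=1-\prod_j(1-p_{ij})=1-e^{-(1+O(\delta))m/n}=\vartheta+O(\delta),$$
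uniformly over $m\ge n$. By that lemma, $(\bar c_{ij})_j$ is within $O(\delta)$ in $\ell_1$ of a multiple of $(p_{ij})_j$. Also $p_{ij}/P_i=(1+O(\delta))\mu_jw_{ij}$. Hence
$$\sum_j|\bar c_{ij}-\vartheta\mu_jw_{ij}|=O(\delta).$$
As $|H_k|\le1$ on unit vectors, (1) gives, at every state,
$$\mathbb E[z^{t+1}-z^t\mid z^t]=\eta F(z^t)+O(\eta\delta+\eta^2).$$
Over an epoch of $L$ rounds, these errors add up to $O(\delta+\eta)\le\varepsilon_1^2/2$.

*Fluctuations.* The martingale increments of each agent are $O(\eta)$, and $L=O(1/\eta)$. Apply the maximal Azuma inequality to each coordinate. For a given agent and epoch, the martingale exceeds $\varepsilon_1^2/2$ in norm with probability at most $2de^{-c'/\eta}$, where $c'>0$ depends on $\varepsilon_1$.

Take $c\le c'/3$ and $\eta_0$ small. By a union bound, with probability at least $1-(n+m)e^{-c/\eta}$, inequality (3) holds with right side $\varepsilon_1^2$ throughout every epoch that starts by time $e^{c/\eta}$.

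On this event, apply Lemma 3.4 to epochs $\ell=0,1,2,\dots$ with radius $\max(2^{-\ell}\varepsilon_0,\varepsilon_1)$, rotating the state at the start of each. After $\lceil\log_2(\varepsilon_0/\varepsilon_1)\rceil$ epochs the radius is $\varepsilon_1$. From then until time $e^{c/\eta}$, we have $\operatorname{dist}(z^t,x)\le C_0\varepsilon_1\le\varepsilon$. ∎
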